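\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{tcolorbox}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Beyond the Shadow Norm: Sample Complexity of Locally Scrambled\\ Qubit Shadows for Generic Observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a locally scrambled measurement ensemble, Hu, Choi and You inverted the measurement channel in terms of the entanglement feature and bounded the variance on average over input states. For fidelity estimation with constant-depth random circuits, this bound typically grows exponentially with the number $N$ of qubits. We show that the exponential cost is avoidable for generic observables, meaning any spectrum with $\Tr O^2\le1$ and all but an exponentially small fraction of eigenbases. We replace the exact inverse by a slightly biased map of the same form, obtained from a quadratic program whose only input is the entanglement feature. If $\cV(\eps)$ is the value of the program, then $O(\cV(\eps/8)/\eps^2)$ snapshots give accuracy $\eps$ on every input state, provided that $N$ is large and this ratio is at most $2^{N/2000}$. Conversely, every estimator needs $\Omega(\cV(8\eps)/\eps^2)$ snapshots for the fidelity with most pure states. At fixed $\eps$, we find that $O(N^{\lceil\log_3(4/\eps)\rceil})$ snapshots suffice for every locally scrambled unitary ensemble, including random single-qubit measurements. For brick-wall random circuits of fixed depth, the optimal power of $N$ for generic fidelities is asymptotic to $\ln(1/\eps)/\ln(1/\theta)$ as $\eps\to0$, where $\theta$ is set by the single-qubit purity of the snapshots. The dependence on $N$ disappears at a depth of order $\log(1/\eps)$.
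\end{abstract}

\maketitle

\section{Introduction}

Classical shadow tomography \cite{HKP} predicts properties of an unknown $N$-qubit state $\rho$ from measurements that are chosen before the properties are known. Each copy of $\rho$ is rotated by a random unitary $U$ and read out in the computational basis. The outcome $b$ is stored as a snapshot $\sigma=U^\dagger\ket{b}\bra{b}U$. The mean snapshot is a linear function $\mathcal{M}[\rho]$ of the state, so $\Tr(O\mathcal{M}^{-1}[\sigma])$ is an unbiased estimate of $\Tr(O\rho)$.

Hu, Choi and You \cite{HCY} carried out this scheme for all \emph{locally scrambled} ensembles, those that are invariant under on-site changes of basis. They showed that $\mathcal{M}^{-1}[\sigma]$ is a combination of reduced snapshots. Its coefficients are fixed by the \emph{entanglement feature}, the list of average subsystem purities of $\sigma$. The same data determine a shadow norm that bounds the variance on average over input states. Bu, Koh, Garcia and Jaffe \cite{BKGJ} later solved for the coefficients in closed form.

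This result leaves two questions open. First, an average over inputs gives no guarantee for the state in the laboratory, which is usually strongly correlated with the observable. Second, the shadow norm measures the cost of one estimator, and it is not clear how many snapshots the task itself requires. For the fidelity with a typical pure state, the shadow norm of a constant-depth random circuit is exponential in $N$.

Later work has addressed the first question for sufficiently scrambling measurements. At logarithmic depth, the Frobenius-norm variance of global Clifford shadows is recovered on average by brick-wall circuits \cite{Bertoni}. Two-layer block circuits give guarantees for all inputs, with a small bias \cite{SHH} or with none \cite{COK}. A purpose-built constant-depth ensemble is studied in Ref.~\cite{Zhang}. Closest to our setting, Yang, Chen and Zhu \cite{YCZ} proved that a state 2-design has bounded worst-case variance for observables with a random eigenbasis. For single-qubit measurements, almost all pure states can be certified efficiently \cite{HPS}, even with constant robustness \cite{DuCert,CLS}. These tests locate the infidelity within a constant factor, which is weaker than estimating it to a prescribed additive error. Finally, Du \emph{et al.} \cite{DuDepth} showed that at constant depth some target states require $\exp(N^{\Omega(1)})$ copies. An efficient guarantee at constant depth must therefore exclude some observables.

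In this work, we answer both questions for locally scrambled qubit ensembles and generic observables, by which we mean a fixed spectrum and a Haar-random eigenbasis. We keep the measurement and the form of the reconstruction map of Ref.~\cite{HCY}, and change only the coefficients. They now minimize a quadratic form built from the entanglement feature, subject to a bias budget $\eps$. The minimum $\cV(\eps)$ reduces to the averaged shadow norm at $\eps=0$. We prove that $\cV$ bounds the sample complexity on \emph{all} input states, up to an exponentially large cutoff. For fidelities we prove a converse against \emph{all} estimators, which matches up to constant factors in the sample size and in the accuracy. At fixed $\eps>0$, the value $\cV(\eps)$ is polynomial in $N$ for every locally scrambled unitary ensemble. For constant-depth random circuits this is an exponential improvement obtained from the same data. As far as we know, the polynomial bound is new even for random Pauli measurements.

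Several of our tools are borrowed. The duality between linear estimators and two-point lower bounds is classical \cite{DL}, and Seshadri \emph{et al.} \cite{Seshadri} used a convex program over density matrices to construct nearly minimax fidelity estimators for a given target. Our use of this duality together with complex analysis follows the literature on population recovery \cite{MS,PSW,DOS}, which Flammia and O'Donnell connected to Pauli errors \cite{FO}. Approximate inverses for shallow shadows appear in Refs.~\cite{SHH,Cioli}. The main new step is to reduce the worst case over all input states to an explicit finite family of sign patterns.

We construct the reconstruction map in Sec.~\ref{sec:map} and state its guarantees in Sec.~\ref{sec:samples}. Sec.~\ref{sec:toy} works out on-site measurements, and Sec.~\ref{sec:remarks} comments on the scope. We treat general unitary dynamics in Sec.~\ref{sec:unitary} and finite-depth circuits in Sec.~\ref{sec:depth}. The longer proofs are in the appendices.

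\section{Theoretical Framework}

\subsection{Filtered Reconstruction Maps from Entanglement Features}\label{sec:map}

Let $D=2^N$. A measurement is described by its \emph{prior snapshot ensemble}, a probability distribution of density matrices $\sigma$. On input $\rho$, the measurement record has density $D\Tr(\sigma\rho)$ relative to the prior. We write $\E$ for prior averages and $\E_\rho$ for averages over the data. A unitary ensemble gives $\sigma=U^\dagger\ket{b}\bra{b}U$ with $b$ uniform, while mixed snapshots describe noisy or weak measurements. The ensemble is \emph{locally scrambled} if it is invariant under $\sigma\to V\sigma V^\dagger$ for all $V\in\U(2)^N$. This implies $\E\sigma=\id/D$. We do not assume tomographic completeness.

Let $\cP$ be the set of $D^2$ Pauli strings, let $|P|$ be the size of the support of $P$, and put $X_P=\Tr(PX)$. We use $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_2$ for the Frobenius or Euclidean norm. For real functions on $\cP$ we set $\ip{f}{g}=\sum_Pf(P)g(P)$. The letter $C$ denotes an absolute constant that may change between lines.

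Local scrambling gives $\E\,\sigma_P\sigma_Q=\delta_{PQ}w_P$, where $w_P$ depends only on $S=\supp P$. The entanglement feature is $W_A=\E\Tr(\Tr_{\bar A}\sigma)^2$. It determines $w$ by M\"obius inversion \cite{BKGJ}:
\begin{equation}\label{eq:w}
2^{|A|}W_A=\sum_{\supp P\subseteq A}w_P,\qquad
w_P=3^{-|S|}\sum_{A\subseteq S}(-1)^{|S|-|A|}2^{|A|}W_A .
\end{equation}
Define $\nu(P)=w_P/D$, which has total mass $\E\Tr\sigma^2\le1$. Let $u(P)=D^{-2}$ be the uniform distribution on $\cP$.

A \emph{filter} is a real function $\varphi$ on $\cP$ that depends only on the support. It defines the reconstruction map and the single-shot estimate
\begin{equation}\label{eq:est}
\hat\rho=\frac{\id}{D}+\sum_{P\ne\id}\varphi(P)\sigma_PP,\qquad \hat o=\Tr(O\hat\rho).
\end{equation}
This map has the form used in Ref.~\cite{HCY},
\begin{equation}\label{eq:r}
\hat\rho=D\sum_Ar_A\,(\Tr_{\bar A}\sigma)\otimes\frac{\id_{\bar A}}{2^{|\bar A|}},\qquad
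r_A=\sum_{S\supseteq A}(-1)^{|S|-|A|}\varphi(S),
\end{equation}
where $\varphi(\emptyset)$ is to be replaced by $1/D$ in the last sum. The exact inverse $\mathcal{M}^{-1}$ is the filter with $\nu\varphi=u$.

We relax this equation by imposing it only approximately, and only against certain sign patterns. For $E\in\cP$, define $\chi_E(P)=\pm1$ by $EPE=\chi_E(P)P$. The set of \emph{tests} is $\cT=\cT^+\cup\cT^-$, where
\begin{equation}
\cT^+=\{\chi_E\}_{E\in\cP},\qquad \cT^-=\{P\mapsto(-1)^{|P|}\chi_E(P)\}_{E\in\cP}.
\end{equation}
The weight of a test is $|\tau|=|E|$. Each family is an orthogonal basis of the functions on $\cP$, with $\ip{\tau}{\tau}=D^2$. Tests from different families have inner product $\pm D$, since each site contributes $\pm2$. In particular, $\ip{u}{\chi_E}=\delta_{E,\id}$, and $\ip{u}{\tau}=\pm1/D$ on $\cT^-$.

A test acts on operators by $(X^\tau)_P=\tau(P)X_P$. Explicitly, $X^\tau=EXE$ or $E\tilde XE$, where $\tilde X=\mathsf{Y}^{\otimes N}X^T\mathsf{Y}^{\otimes N}$ is the spin flip. Both maps send states to states. The spin flip has to be included: if $w$ vanishes on all strings of odd weight, then $\rho$ and $\tilde\rho$ produce identical data.

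We now set
\begin{equation}\label{eq:V}
\eps_\varphi=\max_{\tau\in\cT}|\ip{\nu\varphi-u}{\tau}|,\qquad
v_\varphi=\sum_P\nu(P)\varphi(P)^2,\qquad
\cV(\eps)=\min\{v_\varphi:\eps_\varphi\le\eps\},
\end{equation}
with $\cV(\eps)=\infty$ if no filter is feasible. Permuting the three Pauli letters on a site preserves $\nu$, $u$ and $\cT$. By convexity, the minimum is therefore unchanged if $\varphi$ ranges over all real functions on $\cP$. The constant test gives $\cV(\eps)\ge(1-\eps)^2$ for $\eps\le1$. The resulting protocol is as follows.

\begin{tcolorbox}
\begin{enumerate}
\item Compute $\nu$ from the entanglement feature by Eq.~\eqref{eq:w}.
\item For target accuracy $\eps$, find a filter attaining $\cV(\eps/8)$. Set its values of modulus above $D^{1/1000}$ to zero.
\item Apply Eq.~\eqref{eq:est} to each snapshot and take a median of means.
\end{enumerate}
\end{tcolorbox}
The filter depends on neither the state nor the observable.

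\subsection{Bias, Variance and Sample Complexity}\label{sec:samples}

A \emph{random observable} is $O=RO_0R^\dagger$, where $O_0$ is a fixed Hermitian matrix with $\norm{O_0}_2\le1$ and $R$ is Haar random in $\U(D)$. The identity component of $O$ is predicted without error because $\Tr\hat\rho=1$.

For traceless $O$, the squared shadow norm of Ref.~\cite{HCY} is $\E\hat o^2=D^{-2}\sum_PO_P^2/w_P$, evaluated with the exact inverse. If $\norm{O}_2=1$, its mean over $R$ is $(1+O(D^{-2}))\cV(0)$, since $\cV(0)=D^{-3}\sum_P1/w_P$. Thus the earlier bound is the endpoint $\eps=0$ of the nonincreasing function $\cV$.

Our first result says that the two numbers in Eq.~\eqref{eq:V} control every input state, including states chosen with full knowledge of $O$.

\begin{theorem}[Bias and variance]\label{thm:var}
Fix a locally scrambled ensemble and a filter with $|\varphi|\le D^{1/1000}$. Let $O$ be a traceless random observable. With probability at least $1-CD^{-1/5}$ over $O$, the following hold for all states $\rho$ simultaneously:
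\begin{align}
|\E_\rho\hat o-\Tr(O\rho)|&\le2\eps_\varphi\norm{O}+CD^{-1/1000},\label{eq:bias}\\
\E_\rho\hat o^2&\le v_\varphi\big(\norm{O}_2^2+4\norm{O}^2\big)+CD^{-1/1000}.\label{eq:second}
\end{align}
\end{theorem}

The left side of Eq.~\eqref{eq:second} involves the third moment of the snapshots, but the bound needs only their purities. The proof is in Appendix~\ref{app:var}.

Let $M(O;\eps,\delta)$ be the least number of snapshots from which some estimator finds $\Tr(O\rho)$ within $\eps$, with probability at least $1-\delta$, for every $\rho$. The estimator may be any function of $O$ and of the full measurement records.

\begin{theorem}[Sample complexity]\label{thm:main}
There are absolute constants $C,N_0$ such that the following hold for every locally scrambled ensemble on $N$ qubits, all $0<\eps<1$ and all $0<\delta\le1/8$.

(a) Suppose that $N\ge N_0$ and $\cV(\eps/8)/\eps^2\le2^{N/2000}$. A random observable satisfies, with probability at least $1-CD^{-1/5}$,
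\begin{equation}
M(O;\eps,\delta)\le C\,\frac{\cV(\eps/8)}{\eps^2}\ln\frac1\delta .
\end{equation}
The protocol of Sec.~\ref{sec:map} attains this bound.

(b) Let $0<\eta<1$. The projector $\psi$ onto a Haar-random pure state satisfies, with probability at least $1-\eta-2/(\eps D)$,
\begin{equation}
M(\psi;\eps,\delta)\ge\frac{\eta}{32}\,\frac{\cV(8\eps)}{\eps^2}\ln\frac1{4\delta}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:samples}. The cutoff in (a) concerns only an inefficient regime. If it is exceeded and $\eps D\gg1$, then (b) shows that fidelity estimation to accuracy $\eps/64$ takes exponentially many snapshots for most targets.

\subsection{A Toy Example of On-Site Measurements}\label{sec:toy}

Suppose that each qubit is measured in an independent random basis, so that $w_P=3^{-|P|}$. Let $\pi_s$ give weight $(1+3s)/4$ to the single-qubit identity and $(1-s)/4$ to each Pauli letter. Then $\nu$ equals $\nu_0=\pi_{1/3}^{\otimes N}$, and $u=\pi_0^{\otimes N}$. Finding a filter amounts to extrapolating from $s=1/3$ to $s=0$. We use a Taylor series with a binomial cutoff, a device known from the estimation of unseen species \cite{ET,OSW}.

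\begin{lemma}\label{lem:extra}
Fix $0<\theta\le1/3$ and an integer $m\ge0$. Put $\omega(z)=(\theta-z)/(1-\theta z)$ and $a_k=\Pr[\mathrm{Bin}(m,1-\theta^2)\ge k]$. For a polynomial $F$, let $\cL F=\sum_{k=0}^ma_k(-\theta)^kF^{(k)}(\theta)/k!$. Then
\begin{equation}
|\cL F-F(0)|\le\tfrac32\theta^{m+1}\max_{|s|\le1}|F(s)|,\qquad
|\cL F|\le(m+1)\max_{|z|\le\theta}|F(\omega(z))|.
\end{equation}
\end{lemma}

\begin{proof}
Write $F(\omega(z))=\sum_jc_jz^j$. We have $\omega(\theta x)-\theta=-\theta g(x)$, where $g(x)=(1-\theta^2)x/(1-\theta^2x)$ generates a geometric distribution with success probability $1-\theta^2$. The coefficients of $g^k$ up to degree $m$ therefore sum to $a_k$. Hence $\cL F=\sum_{j\le m}c_j\theta^j$, while the full series equals $F(\omega(\theta))=F(0)$. The map $\omega$ preserves the unit disk. Cauchy's estimates on $|z|=1$ and on $|z|=\theta$ give the two bounds.
\end{proof}

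Take $\theta=1/3$ and define $\varphi_0$ by $\nu_0\varphi_0=\cL[\pi_s^{\otimes N}]$. A site-by-site calculation gives, for a test of weight $j$,
\begin{equation}\label{eq:product}
\ip{\pi_s^{\otimes N}}{\tau}=s^j\quad(\tau\in\cT^+),\qquad
\ip{\pi_s^{\otimes N}}{\tau}=\Big(\frac{3s-1}{2}\Big)^{N-j}\Big(\frac{1+s}{2}\Big)^j\quad(\tau\in\cT^-).
\end{equation}
The image of $|z|\le1/3$ under $\omega$ is the disk with diameter $[0,3/5]$. There the second polynomial has modulus at most $(4/5)^N$. Applying the first bound of Lemma~\ref{lem:extra} to $\cT^+$ and the second to $\cT^-$, we obtain
\begin{equation}\label{eq:epsm}
\eps_{\varphi_0}\le\eps_m:=\max\big\{3^{-m}/2,\ (m+2)(4/5)^N\big\}.
\end{equation}

Let $\xi_i(P)$ be $-1$ if $i\in\supp P$ and $+1$ otherwise. Under $\nu_0$ these are independent fair signs, and $\pi_s/\pi_{1/3}=1+\frac32(s-\frac13)\xi_i$ on site $i$. Therefore
\begin{equation}\label{eq:v0}
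\varphi_0=\sum_{|A|\le m}a_{|A|}\Big(-\frac12\Big)^{|A|}\prod_{i\in A}\xi_i,\qquad
v_{\varphi_0}\le\sum_{k=0}^m\binom Nk4^{-k}\le\Big(1+\frac N4\Big)^m .
\end{equation}
By comparison, $\cV(0)=(5/4)^N$. For the fidelity with $\ket{\psi}$, the estimate reads
\begin{equation}
\hat o=\frac1D+\sum_{|A|\le m}a_{|A|}\Big(-\frac12\Big)^{|A|}\Big(D\,|\bra{b\oplus A}U\ket{\psi}|^2-1\Big),
\end{equation}
where $b\oplus A$ is the outcome with the bits in $A$ flipped. The term $A=\emptyset$ is the linear cross-entropy score. Each further shell of bit flips lowers the bias bound by a factor of three and costs one more power of $N$.

\subsection{Additional Remarks on Scope and Computation}\label{sec:remarks}

The bias and variance involve only three moments of $\sigma$, and the converse uses only two. Since the Clifford group is a 3-design \cite{Webb}, all our results remain valid when the Haar-random measurement gates are replaced by random Clifford gates. In particular, Sec.~\ref{sec:toy} covers random Pauli measurements. A list of $n$ observables, each satisfying Eqs.~\eqref{eq:bias} and \eqref{eq:second}, can be predicted from the same data by replacing $\delta$ with $\delta/n$.

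Full Haar randomness of the eigenbasis is not needed either. Every probability estimate over $R$ is Markov's inequality for a polynomial of degree at most $4000$ in each of $R$ and $\bar R$. A unitary design of this fixed order is enough.

We have not optimized the small exponents, so the guarantees should be read asymptotically. They concern the number of snapshots. We make no claim that the classical post-processing is efficient for an arbitrary observable.

\section{Applications to Unitary Dynamics}

\subsection{Shadow Tomography with Arbitrary Locally Scrambled Unitaries}\label{sec:unitary}

Following Ref.~\cite{HCY}, a unitary ensemble is locally scrambled if $U$, $UV$ and $VU$ have the same distribution for all $V\in\U(2)^N$. Examples are random circuits and any fixed circuit or Hamiltonian evolution placed between two layers of random on-site gates. The on-site solution transfers to this whole class.

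\begin{theorem}[Universal polynomial bound]\label{thm:univ}
For every locally scrambled unitary ensemble and every integer $m\ge0$, we have $\cV(\eps_m)\le(1+N/4)^m$, with $\eps_m$ as in Eq.~\eqref{eq:epsm}. Consequently, let $\eps,\delta$ be as in Theorem~\ref{thm:main} and put $m=\lceil\log_3(4/\eps)\rceil$. If $N$ exceeds an absolute constant and $N^m/\eps^2\le2^{N/2000}$, then a random observable satisfies
\begin{equation}
M(O;\eps,\delta)\le C\eps^{-2}N^{m}\ln(1/\delta)
\end{equation}
with probability at least $1-CD^{-1/5}$.
\end{theorem}

\begin{proof}
The matrix $\Gamma(P,Q)=D^{-2}\,\E|\Tr(QUPU^\dagger)|^2$ is doubly stochastic. Averaging over on-site gates applied just before the readout gives $w_P=\sum_Q\Gamma(P,Q)3^{-|Q|}$. Thus $\nu=\Gamma\nu_0$ and $u=\Gamma u$. For a test $\tau$,
\begin{equation}
(\Gamma^T\tau)(Q)=D^{-1}\,\E\Tr\big[Q\,U(U^\dagger QU)^\tau U^\dagger\big].
\end{equation}
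For fixed $U$, the operator $U(U^\dagger QU)^\tau U^\dagger$ equals $GQG^\dagger$ or $G\tilde QG^\dagger$, with a unitary $G$ that does not depend on $Q$. Writing $G=\sum_Ec_EE$, we have $D^{-1}\Tr(QGQG^\dagger)=\sum_E|c_E|^2\chi_E(Q)$ and $\sum_E|c_E|^2=1$. Hence $\Gamma^T\tau$ is a convex combination of tests from the same family as $\tau$.

Define $\varphi$ by $\nu\varphi=\Gamma(\nu_0\varphi_0)$. Then $\ip{\nu\varphi-u}{\tau}=\ip{\nu_0\varphi_0-u}{\Gamma^T\tau}$, so $\eps_\varphi\le\eps_{\varphi_0}$. The Cauchy--Schwarz inequality gives $\nu\varphi^2\le\Gamma(\nu_0\varphi_0^2)$ pointwise, so $v_\varphi\le v_{\varphi_0}$. Equations~\eqref{eq:epsm} and \eqref{eq:v0} prove the first claim. The hypotheses of the second claim imply $m\le N$ and $\eps\ge2^{-N/4000}$. Thus $\eps_m\le\eps/8$ for large $N$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

The same convexity and Eq.~\eqref{eq:product} at $s=1/3$ give a bound that we use in Appendix~\ref{app:depth}:
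\begin{equation}\label{eq:flip}
|\ip{\nu}{\tau}|\le(2/3)^N\qquad(\tau\in\cT^-).
\end{equation}

\subsection{Scaling with Circuit Depth and Tomography Complexity}\label{sec:depth}

A \emph{depth-$L$ random circuit} consists of a layer of on-site gates and $L$ layers of disjoint two-qubit gates. All gates are independent and Haar random. Their positions are fixed and need not respect any geometry. For these circuits, the power of $N$ is governed by the single-site entries of the entanglement feature,
\begin{equation}
\theta_i=(2W_{\{i\}}-1)/3\in(0,1/3].
\end{equation}

\begin{theorem}[Exponents at fixed depth]\label{thm:depth}
Fix integers $L,m\ge0$ and numbers $\eps>0$ and $0<\theta_-\le\theta_+\le1/3$. For depth-$L$ random circuits with $\theta_-\le\theta_i\le\theta_+$ for all $i$, as $N\to\infty$:

(a) if $\eps\ge2\theta_+^{m+1}$, then $\cV(\eps)=O(N^m)$;

(b) if $\eps\le\theta_-^m/(6m+2)$, then $\cV(\eps)=\Omega(N^m)$;

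(c) $\cV(0)\ge(1+\theta_-^2)^{N/4^L}$.
\end{theorem}

The proof is in Appendix~\ref{app:depth}. Suppose that all $\theta_i$ equal $\theta$, and fix $\eps$, $\delta$ and $\eta$. By Theorems~\ref{thm:main} and \ref{thm:depth}, a fraction $1-\eta-o(1)$ of pure targets satisfy
\begin{equation}\label{eq:exponent}
\Omega(N^{m_-})\le M(\psi;\eps,\delta)\le O(N^{m_+}),\qquad
m_\pm=\frac{\ln(1/\eps)}{\ln(1/\theta)}+O\big(\ln\ln(1/\eps)\big).
\end{equation}
Here $N\to\infty$ is taken first, and the formula for $m_\pm$ refers to $\eps\to0$. Part (c) shows that the averaged shadow norm of the same circuits is exponential.

We can evaluate $\theta=\theta_L$ for the periodic brick-wall circuit of Ref.~\cite{HCY}, with $L\ge1$ and even $N>2L$. A gate on sites $x\in A$ and $y\notin A$ acts by $W_A\to\frac25(W_{A\setminus\{x\}}+W_{A\cup\{y\}})$ \cite{NVH}. The difference $W_A-2^{-|A|}$ obeys the same recursion and vanishes at $A=\emptyset$. Start from $A=\{i\}$. The first layer gives a factor $2/5$ and an interval of length two. Each later layer moves both ends of the interval and gives a factor $16/25$. Therefore
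\begin{equation}
\theta_L=\frac4{15}\Big(\frac{16}{25}\Big)^{L-1}\E\big[1-4^{-\ell}\big].
\end{equation}
The half-length $\ell$ starts at $1$, takes $L-1$ steps of size $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and is absorbed at $0$. Since $\E\ell=1$ and $\ell\le L$, the last expectation lies between $3/(4L)$ and $1$. Thus $\ln(1/\theta_L)=2L\ln(5/4)+O(\ln(2L))$.

The cases $m=0$ and $m=1$ of Theorem~\ref{thm:depth} now locate the depth at which the system size stops mattering. For most targets, $M$ is bounded in $N$ if $\theta_L\le\eps/16$, and grows at least linearly if $\theta_L\ge64\eps$. The crossover occurs at
\begin{equation}
L_*=\frac{\ln(1/\eps)}{2\ln(5/4)}+O\big(\ln\ln(1/\eps)\big).
\end{equation}
Just above this depth, the tomography complexity $(L+1)M$ of Ref.~\cite{HCY} is bounded independently of $N$. The optimal depth found numerically in that work grows with $N$. There is no conflict, because those simulations used the exact inverse and a GHZ target.

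\section{Summary and Discussions}

For generic observables on qubits, the entanglement feature controls prediction on every input state, within the range of Theorem~\ref{thm:main}(a). For generic fidelities it also determines what any estimator can achieve, up to constant factors in sample size and accuracy. In constant-depth random circuits, the exponential growth of the averaged shadow norm comes from inverting the measurement channel exactly. Allowing a fixed small bias makes the cost polynomial, with the exponent in Eq.~\eqref{eq:exponent}.

We have not treated qudits of higher dimension, and our converse covers only rank-one observables. It would also be useful to have an efficiently checkable condition on a given observable that implies the conclusions of Theorem~\ref{thm:var}. By Ref.~\cite{DuDepth}, some condition is necessary.

\appendix

\section{Bias and variance on all input states}\label{app:var}

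We prove Theorem~\ref{thm:var}. We may assume that $D$ exceeds any absolute constant, since otherwise the probability bounds are vacuous for large $C$.

\subsection{Two consequences of local scrambling}

\begin{lemma}\label{lem:ls}
(a) If $Y\succeq0$, then $\sum_Pw_PY_P^2\le D^{3/4}(\Tr Y)^2$. In particular, $\sum_Pw_P^2\le D^{3/4}$.

(b) Suppose that $g$ depends only on the support, vanishes where $\nu$ does, and satisfies $\sum_Pg(P)^2/\nu(P)\le\beta^2$. Then $|\ip{g}{\tau}|\le\beta(3/4)^{|\tau|}$ for every test. This is at most $\beta D^{-1/250}$ when $|\tau|>N/100$.
\end{lemma}

\begin{proof}
(a) There are $3^{|S|}$ strings with support $S$, so Eq.~\eqref{eq:w} gives $w_P\le(2/3)^{|P|}$. Let $A$ contain each site independently with probability $2/3$. Then
\[
\sum_P(2/3)^{|P|}Y_P^2=\E_A\sum_{\supp P\subseteq A}Y_P^2=\E_A\,2^{|A|}\norm{\Tr_{\bar A}Y}_2^2\le(5/3)^N(\Tr Y)^2 .
\]
Now use $5/3<2^{3/4}$. For the second claim, put $Y=\sigma$ and average.

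(b) Within each family, $\ip{g}{\tau}$ depends only on $S=\supp E$. The average of $\chi_E(P)$ over strings $E$ with this support is $(-1/3)^{|S\cap\supp P|}$. Hence
\[
|\ip{g}{\tau}|^2\le\beta^2\sum_P\nu(P)\prod_{i\in S}\Big(\frac19+\frac89\mathbf{1}[i\notin\supp P]\Big).
\]
The strings that are trivial on a set $A$ have $\nu$-mass $2^{-|A|}W_{\bar A}\le2^{-|A|}$. Expanding the product bounds the sum by $(5/9)^{|S|}\le(3/4)^{2|S|}$.
\end{proof}

\subsection{Polynomials of a random observable}

Let $T$ be a tensor with two outer indices $a,b$ and $k\in\{1,2\}$ pairs of inner indices $(i_l,j_l)$, all of range $D$. Put
\[
T[X]_{ab}=\sum T_{ab;i_1j_1\cdots i_kj_k}X_{i_1j_1}\cdots X_{i_kj_k}.
\]
Call $T$ \emph{traceless} if contracting any $i_l$ with any $j_{l'}$ gives zero. A \emph{flattening} of $T$ is a matrix obtained by making $a$ a row index, $b$ a column index, and each inner index one or the other. Let $s(T)$ be the largest operator norm of a flattening. The next lemma is a fixed-moment version, for Haar conjugation, of the flattening bounds for matrix chaos \cite{HP,BLNH}.

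\begin{lemma}\label{lem:chaos}
Suppose that $T$ is traceless and that $T[X]$ is Hermitian whenever $X$ is. A random observable $X$ satisfies $\norm{T[X]}\le D^{1/1000}s(T)/D^k$ with probability at least $1-C/D$.
\end{lemma}

\begin{proof}
Take $p=2000$ and $r=kp$. The Weingarten formula \cite{CS} gives
\[
\E\prod_{l=1}^rX_{i_lj_l}=\sum_{\pi\in S_r}c_\pi\prod_l\delta_{i_l,j_{\pi(l)}},\qquad
c_\pi=\sum_{\zeta\in S_r}\mathsf{Wg}(\pi\zeta^{-1})\prod_{\text{cycles }\gamma\text{ of }\zeta}\Tr X^{\mathrm{len}(\gamma)} .
\]
Here $|\mathsf{Wg}(\pi)|\le CD^{-r-|\pi|}$ for fixed $r$, where $|\pi|$ is the least number of transpositions whose product is $\pi$ \cite{CS}.

Insert this formula into $\E\Tr T[X]^p$. By tracelessness, a permutation $\pi$ contributes only if it joins every inner index to one in a different copy of $T$. Such a $\pi$ has no fixed point. If $\zeta$ has $f$ fixed points, then $\pi\zeta^{-1}$ moves all of them, so $|\pi\zeta^{-1}|\ge f/2$. Also $|\Tr X|\le\sqrt D$, and $|\Tr X^l|\le1$ for $l\ge2$. It follows that $|c_\pi|\le CD^{-r}$.

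The coefficient $c_\pi$ multiplies a network of $p$ copies of $T$, whose outer indices form a ring. Fix the outer index between copies $p$ and $1$, and contract the copies in order. Each copy takes as input one outer index and its edges to earlier copies. It outputs the other outer index and its edges to later copies. It therefore acts as a transposed flattening tensored with an identity, which has norm at most $s(T)$. Summing over the fixed index bounds the network by $Ds(T)^p$. Thus $\E\Tr T[X]^p\le CD\,(s(T)/D^k)^p$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Pauli-diagonal maps}

For a real function $g$ on $\cP$, define the linear map $\Phi_g[P]=D^2g(P)P$. Expanding $g$ in either basis of tests gives
\begin{equation}\label{eq:two}
\Phi_g[X]=\sum_{\tau\in\cT^+}\ip{g}{\tau}X^\tau=\sum_{\tau\in\cT^-}\ip{g}{\tau}X^\tau .
\end{equation}

\begin{lemma}\label{lem:linear}
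Let $0\le\Lambda\le\beta$. Suppose that $|\ip{g}{\tau}|\le\Lambda$ for all tests, that $|\ip{g}{\tau}|\le\beta D^{-1/250}$ for $|\tau|>N/100$, and that $D\norm{g}_2\le\beta D^{3/8}$. A traceless random observable $X$ satisfies
\[
\norm{\Phi_g[X]}\le2\Lambda\norm{X}+C\beta D^{-3/1000}
\]
with probability at least $1-CD^{-1/5}$.
\end{lemma}

\begin{proof}
Call a test \emph{light} if $|\tau|\le N/100$. By the entropy bound on Hamming balls, each family has at most $2^{N(h(0.01)+0.01\log_23)}\le D^{1/10}$ light tests, where $h$ is the binary entropy. Decompose
\[
\Phi_g[X]=\sum_{\tau\text{ light}}\ip{g}{\tau}X^\tau+\Phi_{g'}[X],\qquad
g'=g-D^{-2}\sum_{\tau\text{ light}}\ip{g}{\tau}\,\tau,
\]
where both sums run over both families.

\emph{Light tests.} For a Pauli string $H\ne\id$, the second Haar moment gives
\[
\E\norm{XHX}_2^2=\frac{D(\Tr X^2)^2-\Tr X^4}{D^2-1}\le\frac2D .
\]
Except with probability $2D^{-1/5}$, we therefore have $\norm{XEE'X}_2^2\le D^{-3/5}$ for all distinct $E,E'$ of weight at most $N/100$. The Cotlar--Stein lemma \cite[Lemma 18.6.5]{Hormander} states that Hermitian matrices obey $\norm{\sum_iA_i}\le\max_i\sum_j\norm{A_iA_j}^{1/2}$. Hence the light tests of $\cT^+$ contribute at most $\Lambda(\norm{X}+D^{1/10-3/20})$. The same holds for $\cT^-$, because $\tilde X$ has the same distribution as $X$.

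\emph{Remainder.} The two sums subtracted from $g$ are orthogonal projections of $g$, so $\norm{g'}_2\le2\norm{g}_2$. The coefficient $\ip{g'}{\tau}$ equals $\ip{g}{\tau}\mathbf{1}[\tau\text{ not light}]$ plus a contribution of at most $\beta D^{-9/10}$ from the other family. Since $X$ is traceless, we may reset $g'(\id)$ to zero. This changes each coefficient by at most $2\beta D^{-5/8}$. Afterwards $|\ip{g'}{\tau}|\le4\beta D^{-1/250}$ for all tests, and the tensor $T_{ab;ij}=\bra{a}\Phi_{g'}[\ket{i}\bra{j}]\ket{b}$ is traceless.

The first expansion in Eq.~\eqref{eq:two} reads $T_{ab;ij}=\sum_E\ip{g'}{\chi_E}E_{ai}\overline{E_{bj}}$. Pauli strings are orthogonal with squared norm $D$, so the flattening $(ai|bj)$ has norm $D\max_{\cT^+}|\ip{g'}{\tau}|$. In the same way, the second expansion shows that $(aj|bi)$ has norm $D\max_{\cT^-}|\ip{g'}{\tau}|$. For $(a|bij)$ and $(aij|b)$, the $D\times D$ Gram matrix is $D\sum_E\ip{g'}{\chi_E}^2\,\id$. Their norm is $D^{3/2}\norm{g'}_2\le2\beta D^{7/8}$. Thus $s(T)/D\le4\beta D^{-1/250}$, and Lemma~\ref{lem:chaos} bounds the remainder.
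\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

Put $B=D^{1/1000}$, so that $v_\varphi\le B^2$.

\emph{Bias.} Equation~\eqref{eq:est} gives $\E_\rho\hat o=\sum_Pw_P\varphi(P)\rho_PO_P$. The bias is therefore $\Tr(\rho\,\Phi_g[O])$ with $g=\nu\varphi-u$. We have $\eps_\varphi\le B+1$, and Lemma~\ref{lem:ls}(a) gives $D\norm{g}_2\le BD^{3/8}+1$. Lemma~\ref{lem:ls}(b), applied to $\nu\varphi$, gives $|\ip{g}{\tau}|\le BD^{-1/250}+1/D$ for $|\tau|>N/100$. Lemma~\ref{lem:linear} with $\Lambda=\eps_\varphi$ and $\beta=2B$ proves Eq.~\eqref{eq:bias}.

\emph{Decomposition of the second moment.} Let $K=D^{-1}\sum_{P\ne\id}\varphi(P)\sigma_PP$. Then $\hat o=D\Tr(KO)$, $\Tr K=0$, $\norm{K}_2\le B$ and $\E\Tr K^2\le v_\varphi$. Since $\varphi$ depends only on supports, $K\to VKV^\dagger$ when $\sigma\to V\sigma V^\dagger$ with $V\in\U(2)^N$. We must bound the norm of $D\,\E[\sigma\hat o^2]$.

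Let $\mathsf{S}$ be the swap of two copies, let $J=K^2-(\Tr K^2)\id/D$, and define
\begin{equation}\label{eq:Xi}
\Xi=K\otimes K-\frac{D}{D^2-4}(J\otimes\id+\id\otimes J)\Big(\mathsf{S}-\frac2D\Big)-\frac{\Tr K^2}{D^2-1}\Big(\mathsf{S}-\frac1D\Big).
\end{equation}
The operator $\Xi$ is Hermitian and commutes with $\mathsf{S}$. Each of its three terms has vanishing partial traces. Moreover, $\Tr_2(\mathsf{S}\Xi)=K^2-J-(\Tr K^2)\id/D=0$. Hence $T=D\,\E[\sigma\otimes\Xi]$ is a traceless tensor with $k=2$, whose outer indices are those of $\sigma$. Contracting Eq.~\eqref{eq:Xi} with $O\otimes O$ and using local scrambling, we find
\begin{equation}\label{eq:split}
D\,\E[\sigma\hat o^2]=\frac{D^2\,\E\Tr K^2}{D^2-1}\norm{O}_2^2\,\id+\frac{2D^2}{D^2-4}\Phi_{g_2}[X]+D^2\,T[O].
\end{equation}
Here $X=O^2-(\Tr O^2)\id/D$, and $g_2(P)=D^{-1}\E[\sigma_P(K^2)_P]$ depends only on the support. The first term has norm at most $v_\varphi\norm{O}_2^2+C/D$.

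\emph{The second term.} The matrix $X$ is a traceless random observable with $\norm{X}\le\norm{O}^2$. For every test, $\ip{g_2}{\tau}=\E\Tr(K^2\sigma^\tau)$ lies in $[0,v_\varphi]$, because $\sigma^\tau$ is a state. The inequality $D^2g_2(P)^2\le w_P\,\E(K^2)_P^2$ gives
\[
\sum_P\frac{g_2(P)^2}{\nu(P)}\le\E\norm{K^2}_2^2\le B^4,\qquad D^2\norm{g_2}_2^2\le B^4D^{3/4},
\]
where the last bound uses Lemma~\ref{lem:ls}(a). By Lemma~\ref{lem:ls}(b), we can apply Lemma~\ref{lem:linear} with $\Lambda=v_\varphi$ and $\beta=B^2$. The second term has norm at most $4v_\varphi\norm{O}^2+CD^{-1/1000}$, except with probability $CD^{-1/5}$.

\emph{The third term.} We show that $s(T)\le CB^2D^{-1/16}$. For any matrix-valued function $Y$ of $\sigma$,
\begin{equation}\label{eq:cs}
\norm{D\,\E[\sigma\otimes Y]}^2\le\norm{D\,\E[\sigma\otimes Y^\dagger Y]} .
\end{equation}
This follows from $|\bra{x}\sigma\otimes Y\ket{y}|^2\le\bra{x}\sigma\otimes\id\ket{x}\bra{y}\sigma\otimes Y^\dagger Y\ket{y}$, the Cauchy--Schwarz inequality for $\E$, and $D\,\E\sigma=\id$. The two corrections in Eq.~\eqref{eq:Xi} have Frobenius norm at most $CB^2D^{-1/2}$. By Eq.~\eqref{eq:cs}, they contribute at most this amount to any flattening. It remains to treat $T_0=D\,\E[\sigma\otimes K\otimes K]$.

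Let $\sigma',K'$ be an independent copy of $\sigma,K$. We have $\E(\Tr\sigma\sigma')^2=D^{-2}\sum_Pw_P^2$ and $\E(\Tr KK')^2\le B^4D^{-2}\sum_Pw_P^2$. Using $|\Tr KK'|\le B^2$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:ls}(a), we get
\[
\norm{T_0}_2^2=D^2\,\E\big[\Tr(\sigma\sigma')(\Tr KK')^2\big]\le B^4\sum_Pw_P^2\le B^4D^{3/4}.
\]

The tensor $T_0$ is invariant under $\mathrm{SU}(2)^N$, which acts on each of its six indices by $V$ or $\bar V$. Every flattening is therefore an intertwiner. If it has an odd number of row indices, its row space carries half-integer spin on every site. All irreducible components of that space have dimension at least $2^N$, so every nonzero singular value has multiplicity at least $D$. Such a flattening has norm at most $\norm{T_0}_2/\sqrt D\le B^2D^{-1/8}$.

The other flattenings have two indices on one side and four on the other. Up to taking the adjoint, they equal $D\,\E[\sigma\otimes Y]$ with $Y=K_*\otimes\mathrm{vec}(K)^T$, where $K_*$ is $K$ or $K^T$. Then $Y^\dagger Y\preceq B^2\,\id\otimes\overline{\mathrm{vec}(K)}\,\mathrm{vec}(K)^T$. Since $K$ is Hermitian, $D\,\E[\sigma\otimes\overline{\mathrm{vec}(K)}\,\mathrm{vec}(K)^T]$ is itself a flattening of $T_0$ with three row indices. Equation~\eqref{eq:cs} now bounds the squared norm by $B^4D^{-1/8}$, as required.

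By Lemma~\ref{lem:chaos}, the third term of Eq.~\eqref{eq:split} has norm at most $CD^{-1/20}$, except with probability $C/D$. Adding the three bounds proves Eq.~\eqref{eq:second}. \qed

\section{Upper and lower bounds on the sample complexity}\label{app:samples}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Write $v=\cV(\eps/8)\ge3/4$ and $B=D^{1/1000}$. Take an optimal filter and delete its values of modulus above $B$. This does not increase $v_\varphi$. It increases $\eps_\varphi$ by at most $\sum_P\nu|\varphi|\mathbf{1}[|\varphi|>B]\le v/B$.

Apply Theorem~\ref{thm:var} to the traceless part of $O$. For all $\rho$, the bias is at most $\eps/4+Cv/B$ and the variance is at most $5v+C/B$. By hypothesis, $v/B\le\eps^2D^{-1/2000}$. For $N\ge N_0$, the bias is thus at most $\eps/2$ and the variance is at most $6v$. By Chebyshev's inequality, the mean of $\lceil96v/\eps^2\rceil$ estimates is within $\eps/2$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\ln(1/\delta))$ such means fails with probability at most $\delta$. \qed

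\subsection{Proof of Theorem~\ref{thm:main}(b)}

We may assume that $\eps D>2$ and $\cV(8\eps)>0$. Fix $0<v<\cV(8\eps)$ and write $\norm{f}_\nu^2=\sum_P\nu(P)f(P)^2$. The compact convex set
\[
\big\{(\ip{u-\nu\varphi}{\tau})_{\tau\in\cT}:\norm{\varphi}_\nu^2\le v\big\}
\]
is disjoint from the cube $[-8\eps,8\eps]^{\cT}$. A separating hyperplane provides $f=\sum_\tau q_\tau\tau$ with $\sum_\tau|q_\tau|=1$ and $\ip{u}{f}>8\eps+\sqrt v\,\norm{f}_\nu$. After scaling $q$ down, we have
\begin{equation}\label{eq:dual}
\sum_\tau|q_\tau|\le1,\qquad \ip{u}{f}=8\eps,\qquad \norm{f}_\nu^2\le64\eps^2/v .
\end{equation}
Define
\[
\rho_\pm=\frac{\id}{D}+\frac12\sum_\tau\max\{\pm q_\tau,0\}\Big(\psi^\tau-\frac{\id}{D}\Big).
\]
These are states with $\rho_\pm\succeq\id/(2D)$. Their difference $\Delta=\rho_+-\rho_-$ has $\Delta_P=f(P)\psi_P/2$ for $P\ne\id$.

We first show that their fidelities differ. Denote the constant test by $1$. Equation~\eqref{eq:dual} implies $q_1\ge8\eps-1/D$, so
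\[
2\Tr(\psi\Delta)\ge8\eps-\frac2D-\sum_{\tau\ne1}|q_\tau|\Tr(\psi\psi^\tau).
\]
The Haar mean of $\psi_P^2$ is $1/(D+1)$ for $P\ne\id$, and $|\sum_P\tau(P)|\le D$ for $\tau\ne1$. Each nonnegative overlap $\Tr(\psi\psi^\tau)=D^{-1}\sum_P\tau(P)\psi_P^2$ with $\tau\ne1$ therefore has mean at most $2/D$. Except with probability $2/(\eps D)$, the last sum is at most $\eps$. In that case $\Tr(\psi\Delta)\ge3\eps$.

Next we show that their data are close. The relative entropy of one measurement record is bounded by the $\chi^2$ divergence:
\[
\mathrm{KL}\le\E\frac{(D\Tr\sigma\Delta)^2}{D\Tr\sigma\rho_-}\le2\sum_Pw_P\Delta_P^2=\frac12\sum_{P\ne\id}w_Pf(P)^2\psi_P^2 .
\]
The mean of the right side over $\psi$ is at most $\norm{f}_\nu^2/2$. Hence $\mathrm{KL}\le32\eps^2/(\eta v)$, except with probability $\eta$.

When both events hold, an $\eps$-accurate estimator distinguishes $\rho_+$ from $\rho_-$ with each error probability at most $\delta$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsybakov}, the two error probabilities of any test on $M$ independent records sum to at least $\frac12e^{-M\,\mathrm{KL}}$. Thus $M\ge\eta v\ln(1/(4\delta))/(32\eps^2)$. The set of targets obeying this inequality decreases with $v$, so we may let $v\uparrow\cV(8\eps)$. \qed

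\section{Random circuits of fixed depth}\label{app:depth}

We prove Theorem~\ref{thm:depth}. Implied constants in this appendix may depend on $L$, $m$ and $\theta_\pm$.

\subsection{Light cones}

Replacing each gate by a uniformly random Clifford gate does not change $w$. Identify $\cP$ with the additive group $\mathbb{F}_2^{2N}$, and write $UP$ for the string $UPU^\dagger$ without its sign. By Sec.~\ref{sec:unitary}, $w_P=\E\,3^{-|UP|}$, and $\nu$ is the law of $U^{-1}Q$, where $Q\sim\nu_0$ is independent of $U$. It follows that
\begin{equation}\label{eq:selfdual}
\ip{\nu}{\chi_E}=\E\,\chi_{UE}(Q)=\E\,3^{-|UE|}=w_E .
\end{equation}
By Eq.~\eqref{eq:w}, $w_E=\theta_i$ when $\supp E=\{i\}$.

The cone of a site consists of the gates and output qubits that can be reached from it. Call two sites \emph{adjacent} if their cones meet. Each site is adjacent to at most $4^L$ sites, including itself. Functions of the gates and of the letters of $Q$ in disjoint cones are independent.

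A random two-qubit Clifford gate keeps an empty support empty. It sends any nonempty support to the left site, the right site or both, with probabilities $\frac15,\frac15,\frac35$. Use the same draw at each gate for all inputs. Under this coupling, the final support of a string is the union of the final supports grown from its individual sites. Therefore
\begin{equation}\label{eq:mono}
w_E\le\prod_{i\in I}\theta_i
\end{equation}
for every set $I\subseteq\supp E$ of pairwise nonadjacent sites.

\subsection{Proof of part (a)}

Let $h_i(E)=1$ if $i\in\supp E$ and no adjacent site $j<i$ lies in $\supp E$. Otherwise let $h_i(E)=0$. Put $n(E)=\sum_ih_i(E)$. The sites counted by $n(E)$ are pairwise nonadjacent, and $n(E)\ge1$ for $E\ne\id$. By Eq.~\eqref{eq:mono}, $w_E\le\theta_+^{n(E)}$.

Take the numbers $a_k$ of Lemma~\ref{lem:extra} with $\theta=\theta_+$, and let $p(j)=\sum_{k\le m}(-1)^ka_k\binom jk$. Then $p(0)=1$. The lemma applied to $F(s)=s^j$ gives $\theta_+^j|p(j)|\le\frac32\theta_+^{m+1}$ for $j\ge1$. Define $\varphi$ by prescribing
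\[
\ip{\nu\varphi}{\chi_E}=w_E\,p(n(E)).
\]
This is possible because $\nu>0$. All constraints from $\cT^+$ then hold.

For $|A|\le m$, the function $h_A=\prod_{i\in A}h_i$ depends only on the $O(1)$ sites adjacent to $A$. It has an expansion $h_A(E)=\sum_H\hat h_A(H)\chi_E(H)$ over strings $H$ supported on those sites, with $\sum_H|\hat h_A(H)|=O(1)$. Since $\binom{n(E)}{k}=\sum_{|A|=k}h_A(E)$, Eq.~\eqref{eq:selfdual} gives
\begin{equation}\label{eq:conv}
\nu(P)\varphi(P)=\sum_{|A|\le m}(-1)^{|A|}a_{|A|}\sum_H\hat h_A(H)\,\nu(P+H).
\end{equation}
The identity $(-1)^{|P+H|}=(-1)^{|P|+|H|}\chi_H(P)$ shows that translation preserves $\cT^-$ up to signs. By Eq.~\eqref{eq:flip}, $|\ip{\nu\varphi-u}{\tau}|=O(N^m(2/3)^N)$ on $\cT^-$. Thus $\varphi$ is feasible for large $N$.

To bound $v_\varphi$, introduce the random variables
\[
y_A=\sum_H\hat h_A(H)\frac{\nu_0(Q+UH)}{\nu_0(Q)} .
\]
They are $O(1)$, because $UH$ has bounded weight. By Eq.~\eqref{eq:conv}, $\varphi(P)$ is the conditional mean of $\sum_A(-1)^{|A|}a_{|A|}y_A$ given $U^{-1}Q=P$. Jensen's inequality gives
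\[
v_\varphi\le\sum_{|A|,|A'|\le m}|\E\,y_Ay_{A'}| .
\]
Suppose that $i\in A$ is at distance more than three, in the adjacency graph, from every site of $(A\setminus\{i\})\cup A'$. The cones on which $y_{\{i\}}$ depends are then disjoint from those on which $y_{A\setminus\{i\}}$ and $y_{A'}$ depend. Hence $y_A=y_{\{i\}}y_{A\setminus\{i\}}$, and $y_{\{i\}}$ is independent of $y_{A\setminus\{i\}}y_{A'}$. Its mean is $\sum_H\hat h_{\{i\}}(H)=h_i(\id)=0$, so the term vanishes. The same holds with $A$ and $A'$ exchanged.

In each remaining term, every element of the disjoint union of $A$ and $A'$ lies within distance three of another. These at most $2m$ elements form at most $m$ clusters. The graph has bounded degree, so there are $O(N^m)$ such terms. Thus $v_\varphi=O(N^m)$. \qed

\subsection{Proof of parts (b) and (c)}

Put $\theta=\theta_-$, and greedily choose $n\ge N/4^L$ pairwise nonadjacent sites. For each of them, let
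\[
x_i=\frac{\theta}{3\theta_i}\sum_{\supp E=\{i\}}\chi_E .
\]
Then $|x_i|\le1$. Under $\nu$, the $x_i$ are independent with mean $\theta$. Under $u$, they are independent with mean zero.

Let $F(s)=\sum_jF_js^j$ be a real polynomial of degree at most $n$, and write $\norm{F}_1=\sum_j|F_j|$. With $e_j$ the elementary symmetric polynomials, define
\[
f=\sum_jF_j\frac{e_j(x)}{\binom nj}=\sum_k\frac{F^{(k)}(\theta)}{k!}\,\frac{e_k(x-\theta)}{\binom nk}.
\]
The first form expresses $f$ as a combination of tests with total absolute coefficient at most $\norm{F}_1$, and it gives $\ip{u}{f}=F(0)$. The second form is an orthogonal expansion under $\nu$. For every feasible $\varphi$, we conclude that
\begin{equation}\label{eq:lower}
F(0)-\eps\norm{F}_1\le\ip{\nu\varphi}{f}\le\sqrt{v_\varphi}\,\Big[\sum_k\Big(\frac{F^{(k)}(\theta)}{k!}\Big)^2\binom nk^{-1}\Big]^{1/2}.
\end{equation}

For $m=0$, take $F=1$. For $m\ge1$, consider $\omega(s)^m$, with $\omega$ from Lemma~\ref{lem:extra}. On the unit circle, $|\omega|=1$ and $|\omega'|\le(1+\theta)/(1-\theta)\le2$. By Parseval's identity for the derivative and the Cauchy--Schwarz inequality, the Taylor coefficients of $\omega^m$ have absolute sum at most $1+2m\pi/\sqrt6<3m+1$.

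Let $F$ be $(\theta-s)^m$ times a sufficiently long Taylor polynomial of $(1-\theta s)^{-m}$. This $F$ does not depend on $N$. It satisfies $F(0)=\theta^m$ and $\norm{F}_1\le3m+1$, and it has a zero of order at least $m$ at $\theta$. The left side of Eq.~\eqref{eq:lower} is at least $\theta^m/2$, while the bracket is $O(n^{-m})$. This proves (b).

For (c), take $f=\prod_i(1-\theta(x_i-\theta))$. Then $\ip{u}{f}=(1+\theta^2)^n$ and $\norm{f}_\nu^2\le(1+\theta^2)^n$. If $\nu\varphi=u$, the Cauchy--Schwarz inequality gives $v_\varphi\ge\ip{u}{f}^2/\norm{f}_\nu^2\ge(1+\theta^2)^n$. \qed

\end{document}
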